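\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\sumW}{W_+}

\begin{document}

\title{A Short Proof of the Pseudo Polynomial Size\\
LP Formulation for the Least Core\\
of Weighted Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanaka and Matsui showed that the least core of a weighted voting game,
with $n$ players and positive integer weights of total $\sumW$,
is the projection of the optimal set of an explicit linear program
with $\mathrm{O}(n\sumW)$ variables and constraints.
We prove this by removing the players one at a time.
A single identity for the maximum excess gives both inclusions,
without graphs, paths or LP duality.
For an integer quota $0<q\le\sumW$, the argument gives the size bound
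$\mathrm{O}(n\min\{q,\sumW-q+1\})$.
It also covers Boolean combinations of weighted voting games,
with pseudo polynomial size when the number of combined games is fixed.
\end{abstract}

\section{Introduction}

A weighted voting game models a committee that passes a motion
when the votes in its favor reach a quota.
The core of such a game is often empty.
The \emph{least core} of Maschler, Peleg, and Shapley~\cite{MPS}
therefore asks for the payoff vectors that make the largest shortfall
of a coalition as small as possible.

Elkind et al.~\cite{EGGW} proved hardness results for this solution concept.
They also found a vector in the least core in pseudo polynomial time,
using the ellipsoid method with a dynamic program for separation.
For the corresponding work on the nucleolus, see~\cite{EP,Pash,KT}.
Tanaka and Matsui~\cite{TM} replaced the separation oracle
by an explicit LP with $\mathrm{O}(n\sumW)$ variables and constraints,
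where $n$ counts the players and $\sumW$ is their total integer weight.
Their proof builds a layered digraph,
matches the winning coalitions with paths, and contracts the terminal vertices.
It then expresses the shortest path length through the dual of a flow LP.

Duality can be avoided by a theorem of Kurokawa et al.~\cite[Theorem~1]{Kuro}
on linear constraints encoded by a decision diagram.
This is the simplest earlier route that we know.
It still requires a diagram and a correspondence between its paths
and the coalitions, followed by two arguments.
One sums inequalities along a path.
The other constructs vertex potentials and uses the fact that
the resulting minimum is attained by a path.
Decision diagrams had been applied to coalitional games
before, by Aadithya, Michalak, and Jennings~\cite{AMJ},
whose results include the least core value,
and by Ichimura et al.~\cite{Ichi}.

In this paper, we work with the maximum excess itself.
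If the worth of a coalition depends only on its weight,
then one player can be removed so that this property
and the maximum excess are both preserved.
After $n$ removals, only the empty coalition is left,
and its worth is the objective function of the LP.
The whole proof is the display~\eqref{eq:step} below,
which serves for both inclusions.
Coalitions need no encoding, winning and losing coalitions are treated alike,
and the auxiliary variables never have to be identified with
distances or with optimal values of subproblems.
The same lines prove the extension to vector weighted voting games.

The ingredients are classical.
The removal step is the formula for the reduced game of
Davis and Maschler~\cite{DM},
applied here to the empty and grand coalitions as well.
As a recursion on weights, it is the knapsack recursion of
dynamic programming~\cite{Bell}.
Turning a separation algorithm into linear constraints goes back at least to
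Martin~\cite{Martin}, and Guestrin et al.~\cite{GKPV} wrote the
one-by-one elimination of variables from a maximum as linear inequalities.
Our LP is that of~\cite{TM} with some variables fixed and others identified.
Thus the contribution is a shorter proof of their theorem,
with a smaller size bound as a by-product.
The appendix verifies their original LP by the same argument.

\section{Notations and Definitions}

For an integer $m\ge0$, write $[m]=\{1,\ldots,m\}$ and $[m]_0=[m]\cup\{0\}$;
in particular, $[0]=\emptyset$.
The players form the set $N=[n]$.
For $S\subseteq N$ and a vector $x$ indexed by $N$,
put $x(S)=\sum_{i\in S}x_i$.

A \emph{weighted voting game} $G=[q;w_1,\ldots,w_n]$ is given by
positive integers with $q\le\sumW=w(N)$.
Its characteristic function is
\[
 v(S)=f(w(S)),\qquad\text{where}\quad
 f(\alpha)=\begin{cases}0&(\alpha<q),\\ 1&(\alpha\ge q).\end{cases}
\]

We use the conventions of~\cite{TM}.
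A \emph{pre-imputation} is a vector $x\in\Real^N$
with $x\ge0$ and $x(N)=v(N)$.
Its \emph{maximum excess} is
\[
 e(x)=\max_{S\subseteq N}\bigl(v(S)-x(S)\bigr).
\]
The \emph{$\varepsilon$-core} consists of the pre-imputations
with $e(x)\le\varepsilon$.
The continuous function $e$ attains a minimum $\varepsilon^*$
on the non-empty compact set of pre-imputations.
This minimum is the \emph{least core value},
and the set of minimizers is the \emph{least core}.

\section{Formulation}\label{sec:form}

Call a function $y:\Int_{\ge0}\to\Real$ a \emph{table}
if $y(\alpha)=y(\min\{\alpha,q\})$ for all $\alpha$.
A table is specified by its $q+1$ entries $y(0),\ldots,y(q)$.
Let $y_n$ be the fixed table $f$.
The variables of the following LP are $x$ and the entries of
$n$ further tables $y_0,\ldots,y_{n-1}$:
\begin{alignat*}{2}
 \text{Q: min. }\; & y_0(0) &&\\
 \text{s.t. }\;
 & y_{i-1}(\alpha)\ge y_i(\alpha)
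   &&(\forall i\in N,\ \forall\alpha\in[q]_0),\\
 & y_{i-1}(\alpha)\ge y_i(\alpha+w_i)-x_i
   &\quad&(\forall i\in N,\ \forall\alpha\in[q]_0),\\
 & x(N)=v(N),\quad x\ge0.
\end{alignat*}

\begin{theorem}\label{thm:main}
For every weighted voting game $G$,
the optimal value of\/ {\rm Q} is $\varepsilon^*$,
and the least core is exactly the set of vectors $x$
that extend to an optimal solution of\/ {\rm Q}.
\end{theorem}

\begin{proof}
Fix a pre-imputation $x$.
It suffices to show that the smallest feasible value of $y_0(0)$ is $e(x)$.
The constraints on the tables say that
\begin{equation}\label{eq:rec}
 y_{i-1}(\alpha)\ge\max\{y_i(\alpha),\,y_i(\alpha+w_i)-x_i\}
 \qquad(\forall i\in N,\ \forall\alpha\ge0),
\end{equation}
since neither side changes when $\alpha$ is replaced by $\min\{\alpha,q\}$.
Given such tables, let
$m_i=\max_{S\subseteq[i]}\bigl(y_i(w(S))-x(S)\bigr)$.
Every subset of $[i]$ is $S$ or $S\cup\{i\}$ with $S\subseteq[i-1]$, so
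\begin{equation}\label{eq:step}
 m_i=\max_{S\subseteq[i-1]}
 \Bigl(\max\{y_i(w(S)),\,y_i(w(S)+w_i)-x_i\}-x(S)\Bigr)\le m_{i-1}.
\end{equation}
Hence $e(x)=m_n\le\cdots\le m_0=y_0(0)$.
Equality holds throughout when $y_{n-1},\ldots,y_0$ are defined in turn
by equality in~\eqref{eq:rec}.
\end{proof}

Problem Q has $n(q+2)$ variables and $2n(q+1)+n+1$ constraints.
Both numbers are $\mathrm{O}(nq)$, and hence $\mathrm{O}(n\sumW)$.
The problem is written down directly from $G$,
and all its coefficients and constants lie in $\{0,1,-1\}$.
Since rational LPs can be solved in time polynomial in their
encoding length~\cite{Kha},
we obtain $\varepsilon^*$ and a vector in the least core
in time polynomial in $n$ and $\sumW$.
This completes the proof of the main result of~\cite{TM}.

Table~\ref{tab:ex} illustrates the removal of players
on the example game of~\cite{TM}.
The last row gives $e(x)=y_0(0)=2/5$.

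\begin{table}[ht]
\centering
\caption{Equality in~\eqref{eq:rec} for $G=[5;2,4,2,1]$
and $x=(1,2,1,1)/5$.}\label{tab:ex}
\medskip
\begin{tabular}{c|cccccc}
 $\alpha$ & 0 & 1 & 2 & 3 & 4 & $\ge5$\\ \hline
 $5y_4(\alpha)$ & 0 & 0 & 0 & 0 & 0 & 5\\
 $5y_3(\alpha)$ & 0 & 0 & 0 & 0 & 4 & 5\\
 $5y_2(\alpha)$ & 0 & 0 & 3 & 4 & 4 & 5\\
 $5y_1(\alpha)$ & 2 & 3 & 3 & 4 & 4 & 5\\
 $5y_0(\alpha)$ & 2 & 3 & 3 & 4 & 4 & 5
\end{tabular}
\end{table}

When the quota is large, passing to complements gives a smaller LP.

\begin{corollary}\label{cor:small}
The conclusion of Theorem~\ref{thm:main} holds for an explicit LP with
$\mathrm{O}(n\min\{q,\sumW-q+1\})$ variables and constraints.
\end{corollary}

\begin{proof}
Put $r=\sumW-q+1$. If $q\le r$, use Q.
Otherwise, let $g(\alpha)=0$ for $\alpha<r$ and $g(\alpha)=-1$ for $\alpha\ge r$.
A coalition $N\setminus R$ wins exactly when $w(R)<r$.
For a pre-imputation $x$ we have $x(N\setminus R)=1-x(R)$, and so
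\[
 e(x)=\max_{R\subseteq N}\bigl(g(w(R))+x(R)\bigr).
\]
Replace $q$ by $r$ in Q and in the definition of a table,
take $y_n=g$, and change $-x_i$ to $+x_i$ in the second family of constraints.
Relation~\eqref{eq:step} uses neither the values of $y_n$
nor the signs of the $x_i$.
Thus the preceding proof applies with $-x$ in place of $x$
in~\eqref{eq:rec}, in $m_i$ and in~\eqref{eq:step}.
\end{proof}

For the EU Council game considered in~\cite{TM},
where $(n,q,\sumW)=(27,255,345)$, this LP has $2511$ variables.
The original formulation, before any preprocessing, has $9717$.

\section{Vector Weighted Voting Games}\label{sec:vec}

Let $G_j=[q_j;w_{j1},\ldots,w_{jn}]$, for $j\in[k]$,
be weighted voting games on $N$,
with characteristic functions $v_j$ and total weights $W_{j+}$.
A function $\varphi:\{0,1\}^k\to\{0,1\}$ combines them into
\[
 v(S)=\varphi(v_1(S),\ldots,v_k(S)).
\]
This includes their intersection, their union,
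and the Boolean weighted voting games of~\cite{FEW}.

We now read the symbols of Section~\ref{sec:form} as vectors.
Put $q=(q_1,\ldots,q_k)$, $w_i=(w_{1i},\ldots,w_{ki})$
and $[q]_0=[q_1]_0\times\cdots\times[q_k]_0$.
Let $\alpha$ range over $\Int_{\ge0}^k$,
and take $\min\{\alpha,q\}$ coordinatewise.
A table then has $M=\prod_{j=1}^k(q_j+1)$ entries.
Define the table $f$ by $f(\alpha)=\varphi(b_1,\ldots,b_k)$,
where $b_j=1$ if $\alpha_j\ge q_j$ and $b_j=0$ otherwise.
Then $v(S)=f(w(S))$, as before.

\begin{theorem}\label{thm:vec}
With these definitions, the conclusion of Theorem~\ref{thm:main}
holds for $(N,v)$.
Problem {\rm Q} has $n(M+1)$ variables and $2nM+n+1$ constraints.
\end{theorem}

\begin{proof}
Since $w_i\ge0$, we have
$\min\{\alpha+w_i,q\}=\min\{\min\{\alpha,q\}+w_i,q\}$.
So again neither side of~\eqref{eq:rec} changes
when $\alpha$ is replaced by $\min\{\alpha,q\}$,
and the proof of Theorem~\ref{thm:main} applies word for word.
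\end{proof}

For fixed $k$, the size is $\mathrm{O}(n\prod_j q_j)$,
which implies the bound $\mathrm{O}(n\prod_j W_{j+})$ of~\cite{TM}.

\section{Conclusion}

The theorem of Tanaka and Matsui and its vector version
follow from pairing each coalition $S\subseteq[i-1]$ with $S\cup\{i\}$
in the definition of the maximum excess.
The resulting size bounds depend on the quotas
and are never worse than the original ones.
We have run no numerical experiments,
and make no claim about running times in practice.

\appendix

\section{The Original Formulation}

Write $y_i(\alpha)$ for the variable that~\cite{TM} attaches to
the vertex $(i,\alpha)\in[n]_0\times[\sumW]_0$.
Their LP then reads
\begin{alignat*}{2}
 \text{P2: min. }\; & \varepsilon &&\\
 \text{s.t. }\;
 & y_T-y_0(0)\ge1-\varepsilon, &&\\
 & y_{i-1}(\alpha)\ge y_i(\alpha)
   &&(\forall i\in N,\ \forall\alpha\in[\sumW]_0),\\
 & y_{i-1}(\alpha)\ge y_i(\alpha+w_i)-x_i
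   &\quad&(\forall i\in N,\ \forall\alpha\in[\sumW-w_i]_0),\\
 & y_n(\alpha)=y_T &&(q\le\alpha\le\sumW),\\
 & x(N)=1,\quad x\ge0.
\end{alignat*}
Here $\varepsilon$, $x$, $y_T$ and all the $y_i(\alpha)$ are variables,
and the $y_i$ need not be tables.

\begin{corollary}
The conclusion of Theorem~\ref{thm:main} also holds for {\rm P2}.
\end{corollary}

\begin{proof}
Fix a pre-imputation $x$.
The tables obtained from $y_n=f$ by equality in~\eqref{eq:rec},
together with $y_T=1$, give a feasible solution with $\varepsilon=e(x)$.
Conversely, \eqref{eq:step} uses~\eqref{eq:rec} only at
$\alpha=w(S)\le\sumW-w_i$, so it holds for every feasible solution of P2.
Each winning coalition $S$ therefore satisfies
\[
 y_T-x(S)\le m_n\le y_0(0)\le y_T-1+\varepsilon,
\]
that is, $v(S)-x(S)\le\varepsilon$.
Taking $S=N$ gives $\varepsilon\ge0$,
so the same bound holds for losing coalitions.
Hence the smallest feasible $\varepsilon$ is $e(x)$.
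\end{proof}

\begin{thebibliography}{99}

\bibitem{AMJ}
K.~V. Aadithya, T.~P. Michalak, N.~R. Jennings,
Representation of coalitional games with algebraic decision diagrams,
Technical Report UCB/EECS-2011-8, University of California, Berkeley, 2011.

\bibitem{Bell}
R.~Bellman, Dynamic Programming, Princeton University Press, 1957.

\bibitem{DM}
M.~Davis, M.~Maschler, The kernel of a cooperative game,
Naval Research Logistics Quarterly 12 (1965) 223--259.

\bibitem{EGGW}
E.~Elkind, L.~A. Goldberg, P.~W. Goldberg, M.~Wooldridge,
On the computational complexity of weighted voting games,
Annals of Mathematics and Artificial Intelligence 56 (2009) 109--131.

\bibitem{EP}
E.~Elkind, D.~Pasechnik, Computing the nucleolus of weighted voting games,
in: Proceedings of SODA 2009, pp.~327--335.

\bibitem{FEW}
P.~Faliszewski, E.~Elkind, M.~Wooldridge,
Boolean combinations of weighted voting games,
in: Proceedings of AAMAS 2009, pp.~185--192.

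\bibitem{GKPV}
C.~Guestrin, D.~Koller, R.~Parr, S.~Venkataraman,
Efficient solution algorithms for factored MDPs,
Journal of Artificial Intelligence Research 19 (2003) 399--468.

\bibitem{Ichi}
R.~Ichimura, Y.~Sakurai, S.~Ueda, A.~Iwasaki, M.~Yokoo, S.~Minato,
Compact representation scheme of coalitional games based on
multi-terminal zero-suppressed binary decision diagrams,
workshop paper, IJCAI 2011.

\bibitem{Kha}
L.~G. Khachiyan, Polynomial algorithms in linear programming,
USSR Computational Mathematics and Mathematical Physics 20 (1980) 53--72.

\bibitem{KT}
J.~K\"onemann, J.~Toth,
A general framework for computing the nucleolus via dynamic programming,
arXiv:2005.10853, 2020.

\bibitem{Kuro}
Y.~Kurokawa, R.~Mitsuboshi, H.~Hamasaki, K.~Hatano, E.~Takimoto, H.~Rahmanian,
Extended formulations via decision diagrams, arXiv:2211.06065, 2022.

\bibitem{Martin}
R.~K. Martin,
Using separation algorithms to generate mixed integer model reformulations,
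Operations Research Letters 10 (1991) 119--128.

\bibitem{MPS}
M.~Maschler, B.~Peleg, L.~S. Shapley,
Geometric properties of the kernel, nucleolus, and related solution concepts,
Mathematics of Operations Research 4 (1979) 303--338.

\bibitem{Pash}
K.~Pashkovich,
Computing the nucleolus of weighted voting games in pseudo-polynomial time,
arXiv:1810.02670, 2018.

\bibitem{TM}
M.~Tanaka, T.~Matsui,
Pseudo polynomial size LP formulation for calculating the least core value
of weighted voting games, arXiv:2101.11180, 2021.

\end{thebibliography}

\end{document}
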